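# Constant-Cost Differential Privacy in Constant Function Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chitra, Angeris and Evans proposed hiding the trades of a constant function market maker (CFMM) by perturbing them and executing them in random order. Their privacy parameter and their price error both grow with the number $n$ of trades. So does the error of the binary tree mechanism, which is optimal when the order is public. We show that a secret random order removes this growth. For trades of size at most $M$ and any fixed number $d+1$ of assets, the entire price path can be made $(\epsilon,0)$-differentially private while staying within $O(\mu\epsilon^{-1}\log^2(2+\epsilon M))$ of the noiseless shuffled path in expectation, where $\mu$ is the curvature. Matching lower bounds determine the optimal error, up to constants and the curvature ratio, for all $n$, $M$ and $\epsilon$. As $\epsilon M\to0$, the error is at most $(d+o(1))\mu/\epsilon$, and the constant $d$ is sharp.

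## 1 Introduction

A CFMM quotes prices as a function of its reserves. An observer of its prices can therefore recover the trades, even if balances are encrypted [AEC21]. Any remedy has to distort prices, and one would like to know by how much.

Chitra, Angeris and Evans [CAE21] approach this through differential privacy. Their *Uniform Random Execution* (URE) adds noise to a block of $n$ trades $\Delta_i$, splits the large ones, and shuffles the result. Their main result states that, for two assets, URE is $(\epsilon,\delta)$-differentially private with $\epsilon=O(\mu\log n+\max_i\Delta_i)$, at a price deviation of order $\log n$. The statistic protected in their proof is the extreme price of the block.

The strongest guarantee we know of for a whole price path comes from continual counting. The binary tree mechanism [DNPR10, CSS11], used as a noise trader in prediction markets [WFA15, FW18], gives pure privacy with price error $O(\mu\log^2 n/\epsilon)$. For a fixed order of trades, the factor $\log^2n$ was recently proved necessary, and allowing a small $\delta>0$ still leaves $\log^{3/2}n$ [BDL26, HL26]. Shuffling is known to amplify privacy [EFM+19]. It gives error independent of $n$ for randomized bits [CSU+19], but real values that are perturbed independently and then shuffled incur polynomial error even in their total [BBGN19]. Other work studies who should pay for the noise [GR23, Nak26].

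This leaves two questions:

- Can a shuffled block reveal all of its prices, with $\epsilon$ chosen freely, at an error that does not grow with $n$?
- What is the smallest error possible?

We answer both. For trades of size at most $M$, the optimal error in the reserves is of order

$$\min\left\{nM,\ \frac{\log^2(2+\min\{n,\epsilon M\})}{\epsilon}\right\}.$$

Protecting whole trades corresponds to $\epsilon M=O(1)$, where the price error is $O(\mu/\epsilon)$. Compared with [CAE21], we have $\delta=0$, a privacy parameter free of $n$, $\mu$ and $M$, protection of every price, and any fixed number of assets. Compared with the binary tree mechanism, we save the full factor $\log^2n$. Our error is measured against noiseless execution in the same random order, a choice explained in §3.1.

The proof reduces a block of any length to a short one. We group nearby trades on a hierarchy of scales and publish noisy group sizes and means. The variation inside the groups is replaced by one Brownian bridge, of which only the covariance is published. The privacy losses and the errors are then both summable over the scales.

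The Gaussian replacement is a strong approximation in the spirit of [KMT75], which we derive by the martingale embedding method of [EMZ20]. We also borrow hierarchical noisy counts from work on synthetic data [HVZ23], the noise distribution of [HT10], and the extension argument of [BCSZ18]. The contribution is the reduction and the resulting tight bounds.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For a list of vectors, $\|x\|_1=\sum_i\|x_i\|$ and $\|x\|_2^2=\sum_i\|x_i\|^2$. The constants $c,C>0$ depend only on $d$ and may change between occurrences.

### 2.1 Constant function market makers

**State and trades.** We consider a feeless CFMM with $d$ assets and a numeraire. Its state $s\in\mathbf R^d$ is the net flow of the $d$ assets since the block began. The trading function determines the numeraire balance and the price vector $g(s)$. A block is a list $\boldsymbol\Delta\in\mathcal D^n$, where $\mathcal D\subset\mathbf R^d$ is the closed ball of radius $M$ about the origin.

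**Curvature.** We assume that, for all states $s,s'\in n\mathcal D$,

$$\kappa\|s-s'\|\le\|g(s)-g(s')\|\le\mu\|s-s'\|. \tag{1}$$

These are the two-point forms of $\kappa$-liquidity and $\mu$-stability. Our upper bounds use only $\mu$.

### 2.2 Differential Privacy

**Definition 1.** *An algorithm $\mathcal A$ is $\epsilon$-private if, for all inputs $x,x'$ and all events $B$,*

$$\mathbf{Prob}[\mathcal A(x)\in B]\le e^{\epsilon\|x-x'\|_1}\,\mathbf{Prob}[\mathcal A(x')\in B].$$

This is the metric form of differential privacy [CABP13], and it makes sense on any metric space. It implies $(\epsilon,0)$-differential privacy for the $L^1$ neighbors of [CAE21]. It also implies $(2M\epsilon,0)$-differential privacy for the replacement of one whole trade. Appendix A collects the facts we use.

## 3 Problem Construction

### 3.1 Threat Model

**Mechanisms.** A mechanism maps a block to a uniformly random permutation $\pi$ and states $\tilde S_1,\dots,\tilde S_n\in n\mathcal D$, with $\tilde S_0=0$. The $k$th executed trade is $\tilde S_k-\tilde S_{k-1}=\Delta_{\pi(k)}+\xi_k$. The noise $\xi_k$ may be borne by the trader, as in URE, or by a shielded protocol account.

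**Adversary.** Eve sees every state $\tilde S_k$, and hence every price. She may know the sizes of any of the submitted trades. She has no side information about $\pi$ or the other random choices. The mechanism is $\epsilon$-private if the map $\boldsymbol\Delta\mapsto\tilde S$ is.

**Cost of privacy.** Let $S^\pi_k=\sum_{l\le k}\Delta_{\pi(l)}$, and define

$$\mathcal E(n,M,\epsilon)=\inf\ \sup_{\boldsymbol\Delta}\ \mathbf E\Big[\max_{k\le n}\|\tilde S_k-S_k^\pi\|\Big],$$

where the infimum is over $\epsilon$-private mechanisms. By (1), the optimal worst-case price error $\mathbf E\max_k\|g(\tilde S_k)-g(S^\pi_k)\|$ lies between $\kappa\mathcal E$ and $\mu\mathcal E$. Projecting the states onto $n\mathcal D$ preserves privacy and does not increase their error, so we omit that step below.

**Choice of benchmark.** In [CAE21], prices are compared with those of the submitted order. No uniform shuffle stays within $O(\log n)$ of that benchmark on all blocks. Indeed, $n/2$ unit buys followed by $n/2$ unit sells reach the state $n/2$, whereas their shuffle typically stays within $O(\sqrt n)$ of zero. We therefore measure the error added to the shuffle.

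If trades already arrive in a secret uniformly random order, the two benchmarks coincide. One takes $\pi$ to be the arrival order and draws $\tilde S$ from its conditional law.

### 3.2 Sorted Random Execution

We begin with an elementary mechanism for two assets ($d=1$) that protects against the replacement of one trade. Fix $\epsilon\le1$, and set $\epsilon_2=\epsilon^{4/3}/2$ and $\epsilon_1=\epsilon-\epsilon_2$.

1. For $j=1,\dots,\lceil\log_2n\rceil$, count the trades in each of $2^j$ equal subintervals of $[-M,M]$. Add Laplace noise of scale $5\cdot2^{j/2}/\epsilon_2$ to each count.
2. For each $r$, estimate the $r$th smallest trade by binary search on the noisy counts. Call the estimate $y_r$.
3. Shift all $y_r$ equally, so that their sum is $\sum_i\Delta_i$ plus Laplace noise of scale $2M/\epsilon_1$.
4. Substitute $y_r$ for the $r$th smallest trade, and execute in uniformly random order.

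**Claim 1.** *This mechanism uses $O(n\log n)$ operations and is $(\epsilon,0)$-differentially private for the replacement of one trade. It satisfies $\mathbf E\max_k|\tilde S_k-S^\pi_k|\le(1+C\epsilon^{1/3})\,2M/\epsilon$.*

The proof, in Appendix C, shows that the total squared perturbation is bounded independently of $n$. The series that gives this bound diverges with more assets, and also under Definition 1. Those cases need a different construction.

### 3.3 Hierarchical Random Execution

**Bridges.** We treat the total of the block separately from its fluctuations. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, with order statistics $T_1<\dots<T_n$. For $\Sigma\succeq0$, let $G$ be an independent Brownian bridge with covariance $(\min(s,t)-st)\Sigma$. For a list $x$, let $P(x,\Sigma)$ be the law of

$$\Big(\sum_i x_i\mathbf 1\{U_i\le T_k\}-\frac kn\sum_ix_i+G(T_k)\Big)_{k=1}^n. \tag{2}$$

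Thus $P(\boldsymbol\Delta,0)$ is the law of the *bridge* $(S_k^\pi-\frac knS_n^\pi)_k$.

Let $W$ be the 1-Wasserstein distance between laws of paths, for the norm $\max_k\|\cdot\|$. It is convex in each argument and is attained by a coupling. Define $\mathcal B(n,M,\epsilon)$ as the infimum of $\sup_{x\in\mathcal D^n}W(\mathcal A(x),P(x,0))$ over $\epsilon$-private algorithms $\mathcal A$.

Given a $\theta\epsilon$-private $\mathcal A$ with $0<\theta<1$, couple its output optimally with the true bridge, and draw $\pi$ from its conditional law given that bridge. Add $\frac kn(\sum_i\Delta_i+\zeta)$ to the $k$th output, where $\zeta$ is independent with density proportional to $e^{-(1-\theta)\epsilon\|\zeta\|}$. The result is $\epsilon$-private. Since $\|\zeta\|$ is a gamma variable of shape $d$,

$$\mathcal E(n,M,\epsilon)\le\frac{d}{(1-\theta)\epsilon}+\mathcal B(n,M,\theta\epsilon). \tag{3}$$

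**Three operations on bridges.** The following estimates are proved in Appendix D.

**Claim 2.** *For all lists $x,y$ of length $n$ and all $\Sigma,\Sigma'\succeq0$:*

1. *(Moving.) $W(P(x,\Sigma),P(y,\Sigma))\le C\|x-y\|_2$.*
2. *(Changing covariance.) $W(P(x,\Sigma),P(x,\Sigma'))\le C\|\Sigma-\Sigma'\|^{1/2}$.*
3. *(Averaging.) Take disjoint groups of entries of $x$, each of diameter at most $h$, with $N$ entries in all. Form $\bar x$ by replacing each grouped entry by the mean of its group, and let $V=\sum_i(x_i-\bar x_i)(x_i-\bar x_i)^T$. Then*
$$W(P(x,\Sigma),P(\bar x,\Sigma+V))\le Ch\log^5(N+1).$$

**Short blocks.** For a short block, we can either publish a covariance or use the binary tree mechanism (Appendix E).

**Claim 3.** *For all $a\ge1$ and $M,\eta>0$,*

$$\mathcal B(a,M,\eta)\le C\min\Big\{\sqrt{M/\eta}+M\log^5(a+1),\ \ \eta^{-1}\log^2(a+1)\Big\}.$$

**The tree of cells.** Let $Q\ge Q_0$ be an integer, where $Q_0$ is a large integer constant. Suppose that $M\le Q$ and $1/Q\le\eta\le1$. Put

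$$h_j=2^{-j}/Q,\qquad\lambda_j=Q^{5(j+1)},\qquad\tau_j=\lambda_j^{6d},\qquad b=Q^{3d}.$$

We reduce blocks of length $n>\tau_3=Q^{120d}$ to blocks of length at most $\tau_3$. Choose $J$ with $\tau_J\ge n$.

A *node* of depth $|v|=j\le J$ is a sequence $v=(z_1,\dots,z_j)$, with $z_l\in h_l\mathbf Z^d$, whose *cell*

$$D_v=\{x\in\mathcal D:\|x-z_l\|_\infty\le2h_l\text{ for all }l\le j\}$$

is nonempty. The root is the empty sequence $\varnothing$. Cells are convex and nested, and those at depth $j\ge1$ have diameter at most $Ch_j$. The root has at most $(4Q^2+5)^d$ children and every other node has at most $13^d$. Both numbers are at most $b$.

Trade $x_i$ receives secret *labels* $z_{ij}=h_j\lfloor x_i/h_j+\omega_{ij}\rfloor$ for $1\le j\le J$, where the $\omega_{ij}$ are independent and uniform on $[0,1)^d$. It *visits* the nodes $(z_{i1},\dots,z_{ij})$, whose cells all contain $x_i$. Let $n_v$ be the number of trades that visit $v$.

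**The algorithm.** Each well-populated node rounds its trades to a noisy mean. It keeps a public number of them and passes the secret remainder to its parent. All noise variables below are independent.

1. *Counts.* Publish $\hat n_v=n_v+\zeta_v$. Here $\zeta_\varnothing=0$, and every other $\zeta_v$ is a Laplace variable of scale $\lambda_{|v|}$ rounded to the nearest integer. The root is *active*. Another node $v$ is active if its parent is active and $\hat n_v\ge\tau_{|v|+1}$. A trade *stops* at the deepest active node it visits.

2. *Means.* Set $r_\varnothing=0$, and $r_v=\tau_{|v|}-\zeta_v$ otherwise. For each active $v$, deepest first, form the signed measure
$$\nu_v=\sum_{i\text{ stops at }v}\delta_{x_i}+\sum_{u\text{ active child of }v}r_u\,\delta_{y_u}. \tag{4}$$
Let $a_v$ be its total mass, and put $\hat a_v=a_v+\zeta_v$ and $c_v=a_v-r_v$. Publish $\hat m_v=\int x\,d\nu_v+\zeta_v'$, where $\zeta'_v$ has Laplace coordinates of scale $\lambda_{|v|}$. Let $y_v$ be the projection of $\hat m_v/\max(\hat a_v,1)$ onto $D_v$.

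3. *Covariance.* Let
$$\Gamma=\sum_{v\ne\varnothing\text{ active}}\int(x-y_v)(x-y_v)^T\,d\nu_v.$$
Publish the projection $\hat\Gamma$ of $\Gamma+\Lambda$ onto the positive semidefinite cone, where $\Lambda$ has Laplace entries of scale $1$.

4. *Root.* For each $a\ge1$, fix an $\eta$-private algorithm for lists of length $a$ with error at most $\mathcal B(a,M,\eta)+1$. Project its outputs onto the ball of radius $2aM$, which contains every true bridge. Extend it to signed measures of mass $a$ as in Appendix A. If $a_\varnothing\ge1$, run it on $\nu_\varnothing$ and publish the output $Y_1,\dots,Y_{a_\varnothing}$. Put $Y_0=0$.

5. *Output.* List $\max(c_v,0)$ copies of $y_v$ for each active $v$, deepest first, and let $y$ consist of the first $n$ entries. Sample the path (2) for $(y,\hat\Gamma)$. Add $Y_{\iota(k)}$ to its $k$th term, where $\iota(k)$ counts the entries contributed by the root that have $U_i\le T_k$.

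Summing masses in (4) gives $\sum_vc_v=n$, so the list in step 5 is long enough. Moreover,

$$\hat a_v=\hat n_v-\sum_{u\text{ active child of }v}(\hat n_u-\tau_{|u|}),$$

with $c_v=\hat a_v-\tau_{|v|}$ for $v\neq\varnothing$ and $c_\varnothing=a_\varnothing=\hat a_\varnothing$. Hence step 5 uses only published values.

### 3.4 Differential Privacy

The next two claims are proved in Appendices F and G.

**Claim 4** (Privacy). *The algorithm is $C\eta$-private.*

**Claim 5** (Accuracy). *On every input $x$, its output law is within $W$-distance $C+\max_{a\le Q^{120d}}\mathcal B(a,M,\eta)$ of $P(x,0)$.*

Neither bound depends on the depth of the tree. Moving a trade by $\rho$ changes its $j$th label with probability $O(\rho/h_j)$, and such a change alters $\Gamma$ by only $O(h_j^2)$. Likewise, depth $j$ typically handles at most $Q^{O(j)}$ entries, so averaging there costs $O(h_j(j\log Q)^5)$. Both contributions are summable in $j$.

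**Theorem 1** (Main theorem). *For every $d\ge1$ and all $n\ge1$ and $M,\epsilon>0$,*

$$c\,\Phi\le\mathcal E(n,M,\epsilon)\le C\,\Phi,\qquad\Phi=\min\left\{nM,\ \frac{\log^2(2+\min\{n,\epsilon M\})}{\epsilon}\right\}. \tag{5}$$

*If $\epsilon M\le1$, then also*

$$\frac{d}{\epsilon+d/(nM)}\le\mathcal E(n,M,\epsilon)\le\frac{d+C(\epsilon M)^{1/3}}{\epsilon}. \tag{6}$$

*Proof.* The lower bounds are given in §4. By Claims 4 and 5, there is a constant $C_0\ge1$ such that, whenever $M\le Q$ and $1/Q\le\eta\le1$,

$$\mathcal B(n,M,C_0\eta)\le C_0+\max_{a\le Q^{120d}}\mathcal B(a,M,\eta). \tag{7}$$

This holds for all $n$, since it is trivial for $n\le Q^{120d}$. A change of units gives $\mathcal B(n,M,\epsilon)=t\,\mathcal B(n,M/t,t\epsilon)$ for $t>0$, and likewise for $\mathcal E$.

If $\epsilon M\le1$, rescale so that $M=1$. Take $\eta=\epsilon/C_0$ and $Q=\max(Q_0,\lceil1/\eta\rceil)$. Then (7) and the first bound of Claim 3 give $\mathcal B\le C\epsilon^{-1/2}+C\log^5Q\le C\epsilon^{-1/2}$. In the original units,

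$$\mathcal B(n,M,\epsilon)\le C\sqrt{M/\epsilon}.$$

Now (3) with $\theta=(\epsilon M)^{1/3}/2$ gives the upper bound in (6).

If $\epsilon M\ge1$, rescale so that $\epsilon=C_0$. Take $\eta=1$ and $Q=\max(Q_0,\lceil M\rceil)$. Then (7) and the second bound of Claim 3 give $\mathcal B\le C\epsilon^{-1}\log^2(2+\epsilon M)$.

Claim 3 also gives $\mathcal B\le C\epsilon^{-1}\log^2(n+1)$ directly. Apply (3) with $\theta=1/2$ to these bounds. Finally, the constant path $\tilde S=0$ has error at most $nM$. This proves the upper bound in (5). ∎

**Splitting trades.** Cutting every trade into $\lceil\epsilon M\rceil$ equal pieces preserves $L^1$ distances and brings the block into the range of (6). Relative to noiseless execution of the shuffled pieces, the price error is then at most $C\mu/\epsilon$ for all $n$ and $M$.

## 4 Worst-Case Bounds

### 4.1 The Closing Price

**Claim 6.** *Every $\epsilon$-private estimate of $\sum_i\Delta_i$ has worst-case expected error at least $d/(\epsilon+d/(nM))$.*

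The proof, in Appendix H, integrates by parts as in the van Trees inequality [GL95]. The claim gives the lower bound in (6). It also gives the lower bound in (5) when $\min\{n,\epsilon M\}$ is bounded by a constant.

Since only the final state is involved, the claim applies to batching too. Thus, as $\epsilon M\to0$ and $n\epsilon M\to\infty$, publishing all $n$ states costs asymptotically no more than publishing the last one.

### 4.2 Large Trades

Large trades can be recognized by their sizes, which exposes their order. This lets us apply the lower bound for continual counting.

**Theorem 2** ([BDL26], Theorem 2; [HL26], Theorem 1). *For all sufficiently large $k$, the following holds. Let an algorithm receive $\alpha\in\{0,1\}^k$ and be $(1/2,0)$-differentially private for the change of one bit. Then, on some input, its estimates of the $k$ prefix sums have expected maximum error at least $c\log^2k$.*

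**Claim 7.** *If $\min\{n,\epsilon M\}$ exceeds a sufficiently large constant, then $\mathcal E(n,M,\epsilon)\ge c\,\epsilon^{-1}\log^2\min\{n,\epsilon M\}$.*

The reduction is in Appendix I, and it completes the proof of Theorem 1.

## 5 Conclusion

With a secret random order, the cost of pure differential privacy for a CFMM price path is bounded independently of the block length. Theorem 1 determines its order in every regime, and its leading constant for long blocks at high privacy.

The model has limits. The order must remain hidden, so a public random beacon does not suffice, and traders who learn their own positions are not covered. We do not treat fees or arbitrage against the noise. The mechanism of §3.2 is efficient. The general mechanism links the order to the prices through a coupling for which we claim no efficient sampler, and we have not optimized its dependence on $d$.

## A Differential Privacy Results

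We use three standard facts [DR14]. Post-processing preserves privacy. Shifting a Laplace variable of scale $\lambda$ by $w$ changes its log-density by at most $|w|/\lambda$. For sequential releases, the log-likelihood ratios conditional on earlier outputs add; we call a bound on such a ratio a *loss*.

Part (ii) of the next lemma is due to [BCSZ18].

**Lemma 1.** *Let $\mathcal A$ be $\eta$-private on a nonempty separable subset $X$ of a metric space $X'$.*

*(i) Its output laws have densities $f_x$ such that $x\mapsto\log f_x(o)$ is $\eta$-Lipschitz for every $o$.*

*(ii) It extends to a $2\eta$-private algorithm on $X'$.*

*Proof.* Take densities with respect to one fixed output law. On a countable dense subset of $X$, the Lipschitz inequalities hold outside one null set, on which we set all densities to $1$. Extend by continuity in $x$. The output laws are continuous in total variation, so the extensions are densities of the right laws.

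For (ii), let $F_y(o)=\inf_{x\in X}e^{\eta\,\mathrm{dist}(x,y)}f_x(o)$. This is measurable, equals $f_y(o)$ for $y\in X$, and has an $\eta$-Lipschitz logarithm in $y$. Its integral therefore also has an $\eta$-Lipschitz logarithm. Normalizing $F_y$ gives the extension. ∎

In step 4, we first make the short-block algorithm symmetric by shuffling its input. This preserves privacy and, by convexity, does not increase the error. Let $X'$ consist of the finitely supported signed measures on $\mathcal D$ of mass $a$, with

$$\mathrm{dist}(\nu,\nu')=\sup\Big\{\int f\,d(\nu-\nu'):f\text{ is 1-Lipschitz}\Big\}.$$

Let $X$ consist of the multisets of size $a$. By Kantorovich duality and Birkhoff's theorem, the distance between two multisets is the least $L^1$ distance between their orderings. So Lemma 1 applies. In particular, moving one unit of mass by $\rho$ has loss at most $2\eta\rho$.

## B Two Probability Estimates

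**Lemma 2.** *Let $e_1,\dots,e_n\in\mathbf R^d$ have mean $\bar e$, and let $\beta_k=\sum_{l\le k}(e_{\pi(l)}-\bar e)$ for uniform $\pi$. Then $\mathbf E\max_k\|\beta_k\|\le8\|e\|_2$.*

*Proof.* Assume $n\ge2$ and put $m=\lfloor n/2\rfloor$. The sequence $\beta_k/(n-k)$, $k<n$, is a martingale, and

$$\mathbf E\|\beta_m\|^2=\frac{m(n-m)}{n(n-1)}\sum_i\|e_i-\bar e\|^2\le\|e\|_2^2.$$

Doob's inequality gives $\mathbf E\max_{k\le m}\|\beta_k\|^2\le16\|e\|_2^2$. Reversing the order handles $k\ge n-m$. ∎

The next lemma follows the method of [EMZ20], which compares a martingale with the Gaussian process having its mean quadratic variation.

**Lemma 3.** *Let $v_1,\dots,v_N$ be independent random vectors in $\mathbf R^m$, of norm at most $1$ and measurable with respect to a $\sigma$-field $\mathcal F$. On an enlarged space, there are a uniform $\sigma\in\{\pm1\}^N$ and a centered Gaussian vector $Z$ with covariance $\sum_i\mathbf Ev_iv_i^T$, each independent of $\mathcal F$, such that*

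$$\Big\|\Big\langle u,\sum_i\sigma_iv_i-Z\Big\rangle\Big\|_{L^p}\le Cp^3$$

*for every unit vector $u$ and every $p\ge2+\log N$. Here $C$ is absolute.*

*Proof.* **Construction.** Take independent Brownian motions $\beta_0$ in $\mathbf R^m$ and $\beta_1,\dots,\beta_N$ in $\mathbf R$, independent of $\mathcal F$. For $i\ge1$, let $\theta_i$ be the exit time of $\beta_i$ from $(-1,1)$, and put $\sigma_i=\beta_i(\theta_i)$. We have $\mathbf E\theta_i=1$ and $\mathbf Ee^{\theta_i/2}=1/\cos1<2$, so $\mathbf{Prob}[\theta_i\ge t]\le2e^{-t/2}$.

In the filtration generated by $\mathcal F$ and these motions, $X_t=\beta_0(t)+\sum_i\beta_i(t\wedge\theta_i)v_i$ is a continuous martingale. Its quadratic variation has rate

$$A_t=I+\sum_i\mathbf 1\{t\le\theta_i\}v_iv_i^T.$$

By Lévy's characterization, $B_t=\int_0^tA_s^{-1/2}dX_s$ is a Brownian motion in this filtration, and so is independent of $\mathcal F$. Put $\bar A_t=\mathbf EA_t$ and

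$$Z=\int_0^\infty(\bar A_t-I)^{1/2}\,dB_t.$$

This is Gaussian and independent of $\mathcal F$. It has the stated covariance because $\mathbf E\theta_i=1$.

**Square roots.** Fix $t$ and drop the subscript. The matrix $E=A^{1/2}-\bar A^{1/2}$ satisfies $A^{1/2}E+E\bar A^{1/2}=A-\bar A$. Hence

$$Eu=\int_0^\infty e^{-sA^{1/2}}(A-\bar A)w_s\,ds,\qquad w_s=e^{-s\bar A^{1/2}}u.$$

The vector $w_s$ is deterministic. Therefore $(A-\bar A)w_s$ is a sum of independent centered vectors of norm at most $2$, whose second moments sum to at most $\|\bar A^{1/2}w_s\|^2$. Rosenthal's inequality in Hilbert space [Pin94, Theorem 4.1] bounds the $L^p$ norm of such a sum by $C(\sqrt p\,\|\bar A^{1/2}w_s\|+p)$.

We also have $\|\bar A^{1/2}w_s\|\le\min(\sqrt{N+1},1/s)$, and $e^{-sA^{1/2}}$ has operator norm at most $e^{-s}$. Integrating in $s$ gives

$$\|E_tu\|_{L^p}\le C\big(\sqrt p\,(1+\log N)+p\big)\le Cp^{3/2}. \tag{8}$$

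**The error.** With $t_0=4p^2$, write

$$\begin{aligned}\sum_i\sigma_iv_i-Z={}&\sum_i(\sigma_i-\beta_i(t_0\wedge\theta_i))v_i+\int_0^{t_0}E_t\,dB_t-\beta_0(t_0)\\&+\int_0^{t_0}\big(\bar A_t^{1/2}-(\bar A_t-I)^{1/2}\big)dB_t-\int_{t_0}^\infty(\bar A_t-I)^{1/2}dB_t,\end{aligned}$$

and take the inner product with $u$. The first term has $L^p$ norm at most $2N(2e^{-t_0/2})^{1/p}\le C$. The Burkholder–Davis–Gundy inequality for continuous martingales has constant $C\sqrt p$. With (8), it bounds the second term by $C\sqrt{pt_0}\,p^{3/2}\le Cp^3$. The last three terms are Gaussian with variances at most $t_0$, $t_0$ and $4Ne^{-t_0/2}$, so they contribute at most $Cp^{3/2}$. ∎

## C Proof of Claim 1

Replacing one trade changes at most two counts per level. The loss is at most $\frac25\epsilon_2\sum_{j\ge1}2^{-j/2}<\epsilon_2$ for the counts and $\epsilon_1$ for the total. The executed sequence is a uniform shuffle of $y$, which is post-processing. There are $O(n)$ counts and $n$ searches of depth $J=\lceil\log_2n\rceil$, which gives the running time.

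Take the subintervals to be closed on the right, with $-M$ in the first one, and let $F(u)$ count the trades that are at most $u$. Step $j$ of the search for rank $r$ examines the midpoint $u$ of an interval of length $4M2^{-j}$. It goes left if $\hat F(u)\ge r$, where $\hat F(u)$ sums the noisy counts in the dyadic decomposition of $[-M,u]$. That decomposition has at most one interval from each level up to $j$, so $\mathbf E|\hat F(u)-F(u)|\le C2^{j/2}/\epsilon_2$. The search returns the midpoint of its last interval.

The correct move is left exactly when $F(u)\ge r$. So at most $1+|\hat F(u)-F(u)|$ ranks make a wrong move at $u$. A search whose first wrong move is at step $j$ has error at most $4M2^{-j}$. Before the shift, we therefore have

$$\mathbf E\sum_r(y_r-\Delta_{(r)})^2\le4M^2n4^{-J}+\sum_{j\ge1}2^{j-1}\cdot16M^24^{-j}\Big(1+\frac{C2^{j/2}}{\epsilon_2}\Big)\le\frac{CM^2}{\epsilon_2}.$$

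The shift does not change the bridge. By Lemma 2, the error is at most $2M/\epsilon_1+CM/\sqrt{\epsilon_2}$, which gives the claim. ∎

## D Proof of Claim 2

For part 1, use the same $U$ and $G$ in both paths and apply Lemma 2 to $x-y$.

For part 2, split $\Sigma-\Sigma'=D_+-D_-$ into positive and negative parts, so that $\Sigma+D_-=\Sigma'+D_+$. Adding an independent Brownian bridge with matrix $D_\pm$ costs at most $C\sqrt{\operatorname{tr}D_\pm}$. The triangle inequality finishes the proof.

**Averaging pairs.** For part 3, suppose first that the groups are $K\ge1$ pairs $(i,i')$. Put $e_i=(x_i-x_{i'})/2$, so that $V=2\sum e_ie_i^T$. Given uniform signs $\sigma_i$ independent of $U$, form $U'$ by exchanging $U_i$ and $U_{i'}$ whenever $\sigma_i=-1$. Then $U'$ has the same law and the same order statistics as $U$, and

$$\sum_lx_l\mathbf 1\{U_l'\le t\}=\sum_l\bar x_l\mathbf 1\{U_l\le t\}+R(t),$$

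where

$$R(t)=\sum_{(i,i')}\sigma_ie_i\big(\mathbf 1\{U_i\le t\}-\mathbf 1\{U_{i'}\le t\}\big).$$

The process $R$ has covariance $(\min(s,t)-st)V$.

Let $L=\lceil2\log_2(K+1)\rceil$. Choose the signs by Lemma 3, with $\mathcal F$ generated by all of $U$ and

$$v_i=\frac1{h\sqrt L}\Big(e_i\big(\mathbf 1\{U_i\in I\}-\mathbf 1\{U_{i'}\in I\}\big)\Big)_I.$$

Here $I$ ranges over the dyadic intervals of lengths $2^{-1},\dots,2^{-L}$. These vectors are independent and have norm at most $1$.

At a grid point $t\in2^{-L}\mathbf Z\cap[0,1)$, each coordinate of $R(t)$ is $h\sqrt L$ times a sum of at most $L$ coordinates of $\sum\sigma_iv_i$. This linear functional has norm at most $hL$. Apply the same functionals to $Z$. We obtain the grid values of a Brownian bridge $G'$ with matrix $V$, independent of $U$, and we complete $G'$ with fresh randomness. Taking $p=L+2$ in Lemma 3,

$$\mathbf E\max_{t\text{ in the grid}}\|R(t)-G'(t)\|\le C(d2^L)^{1/p}hLp^3\le ChL^4.$$

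Within a grid interval, $R$ varies by at most $h$ times the number of the $2K$ paired times in that interval. The largest such number is at most one plus the number of pairs of times that share an interval, so its mean is at most $1+2K^22^{-L}\le3$. The largest oscillation of $G'$ on a grid interval has mean at most $C(Kh^2L2^{-L})^{1/2}\le Ch$. Hence $\mathbf E\sup_t\|R(t)-G'(t)\|\le ChL^4$.

Take $G$ independent of everything else. Using $(U',G)$ for $x$ and $(U,G+G')$ for $\bar x$ in (2) shows that averaging pairs costs at most $Ch\log^4(K+1)$.

**Averaging groups.** Consider a group of size $a\ge2$ whose squared distances to its mean sum to $q$. Averaging the pairs of a uniformly random maximum matching reduces $q$ by $\lfloor a/2\rfloor q/(a-1)\ge q/2$ in expectation. So some matching at least halves $q$.

Apply such matchings to all groups at once, for $\lceil\log_2N\rceil$ rounds. Group means are preserved and diameters do not grow. Each round costs at most $Ch\log^4(N+1)$, and adds to the Brownian matrix exactly what it removes from the within-group scatter matrix. Initially $\operatorname{tr}V\le Nh^2$, so the remaining scatter has trace at most $h^2$. Parts 1 and 2 handle it at cost $Ch$. ∎

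## E Proof of Claim 3

Let $\bar x$ be the mean of $x$, and let $V=\sum_i(x_i-\bar x)(x_i-\bar x)^T$. The derivative of $V$ with respect to $x_i$ in direction $e$ is $e(x_i-\bar x)^T+(x_i-\bar x)e^T$, so $V$ is $CM$-Lipschitz for the $L^1$ distance. Add Laplace noise of scale $CM/\eta$ to its entries and project onto the positive semidefinite cone, obtaining an $\eta$-private $\hat V$. Output a sample of $P(0,\hat V)$. A constant list has zero bridge, so parts 3 and 2 of Claim 2 give the first bound.

The second bound is the standard analysis of the binary tree mechanism. Shuffle the list and put $L=1+\lceil\log_2a\rceil$. Add Laplace noise of scale $\lambda=\sqrt dL/\eta$ to each coordinate of the sum over each dyadic interval of positions. This is $\eta$-private.

Each coordinate of a prefix error is a sum $X$ of at most $L$ independent noises, so $\mathbf Ee^{\pm X/(2\lambda)}\le(4/3)^L$. The largest $|X|$ therefore has mean at most $2\lambda\log(2da(4/3)^L)\le CL^2/\eta$. Passing to bridges at most doubles the error. ∎

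## F Proof of Claim 4

It suffices to prove privacy of the transcript $(\hat n,\hat m,\hat\Gamma,Y)$. By changing one trade at a time and subdividing segments, we need only move a single trade $i$ from $x$ to $x'$, where $\rho=\|x-x'\|\le h_J$. Condition on the labels of the other trades.

Call a label sequence $z$ *admissible* if each $z_j$ is within $2h_j$ of both $x$ and $x'$ in the maximum norm. The admissible sequences form a product set that supports both label distributions. For a fixed event, let $F(x,z)$ be the probability that the transcript lies in it when trade $i$ has value $x$ and labels $z$.

Since $r_u=n_u-(\hat n_u-\tau_{|u|})$, we can rewrite (4) as

$$\nu_v=\sum_{l\text{ visits }v}\delta_{q_v(l)}-\sum_{u\text{ active child of }v}(\hat n_u-\tau_{|u|})\,\delta_{y_u}.$$

Here $q_v(l)=x_l$ if trade $l$ stops at $v$, and $q_v(l)=y_u$ if it continues to the active child $u$. In both cases $q_v(l)\in D_v$. Conditional on earlier outputs, trade $i$ thus contributes one unit atom to each active node it visits and affects nothing else in these measures.

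**Changing the value.** Keep an admissible $z$ fixed. The counts do not change, and only the atom at the stopping node moves. The losses are at most $C\rho/\lambda_0$ in step 2, $Ch_1\rho$ in step 3, and $2\eta\rho$ in step 4. Since $\eta\ge1/Q$,

$$F(x,z)\le e^{C\eta\rho}F(x',z). \tag{9}$$

**Changing one label.** Keep the value $x'$ fixed and change only $z_j$, admissibly. The measures at depths at most $j-2$ are unaffected. At each depth from $j-1$ onward, at most two nodes are affected.

- At those nodes, counts change by at most $1$ and sums by at most $2Q$. The loss in steps 1 and 2 is at most $CQ\sum_{l\ge j-1}\lambda_l^{-1}\le Ch_j^2$.
- An atom at depth $l\ge1$ contributes at most $Ch_l^2$ to $\Gamma$ in norm. The loss in step 3 is at most $Ch_j^2$.
- The measure $\nu_\varnothing$ changes only if $j=1$. In that case, one atom moves between two cells of depth $1$ that both contain $x'$. The loss in step 4 is at most $C\eta h_1$.

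The total loss is at most $\ell_j=Ch_j^2+C\eta h_1\mathbf 1\{j=1\}$, which is bounded by a constant.

**Changing the label distributions.** The laws of $z_j$ under $x$ and $x'$ have total variation distance $t_j\le\sqrt d\,\rho/h_j$. With the other labels fixed, the largest value of $F(x',z)$ over admissible $z_j$ is at most $e^{\ell_j}$ times the smallest. Switching the law of $z_j$ therefore changes the mean of $F(x',z)$ by a factor of at most $1+t_j(e^{\ell_j}-1)\le e^{Ct_j\ell_j}$.

The labels are independent, so we can switch their laws one at a time. The total loss is at most

$$C\sum_jt_j\ell_j\le C\rho\Big(\eta+\sum_{j\ge1}h_j\Big)\le C\eta\rho.$$

Together with (9), this proves the claim. ∎

## G Proof of Claim 5

By convexity of $W$, we may condition on the labels and on the noise in steps 1–3, bound the distance, and then take expectations. Note that $\lambda_j^2\le\tau_j/2$, $\tau_j\le\tau_{j+1}/10$ and $4b^j\le\tau_j$.

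**Large noise.** Let $H$ be the least integer $l\ge0$ such that

$$|\zeta_v|+\|\zeta_v'\|\le\lambda^2_{\max(|v|,l)}\quad\text{for every node }v,$$

where we draw $\zeta'_v$ for inactive nodes too. Laplace tails and the inequality $e^{-\lambda_j/C}\le C\tau_j^{-12}$ give

$$\mathbf{Prob}[H>l]\le C\sum_{j\ge0}b^j\exp(-\lambda_{\max(j,l)}/C)\le C\tau_l^{-11}.$$

Since $\tau_{l+2}\le\tau_l^3$,

$$\mathbf E\big[\tau_{H+1}^3\mathbf 1\{H\ge1\}\big]\le\sum_{l\ge0}\tau_{l+2}^3\,\mathbf{Prob}[H>l]\le C. \tag{10}$$

**Nodes with small noise.** Let $v$ be active, of depth $j\ge H$. Each active child $u$ has $\tau_{j+1}/2\le r_u\le2\tau_{j+1}$, so $\nu_v$ is a multiset in $D_v$. We claim that

$$\tau_{j+1}/2\le a_v\le2b\tau_{j+2},\qquad0\le r_v\le a_v,\qquad\hat a_v\ge a_v/2. \tag{11}$$

If $v$ has an active child $u$, then $a_v\ge r_u$. Otherwise $a_v=n_v\ge\tau_{j+1}-\tau_j/2$, which holds at the root because $n>\tau_3$. This gives the lower bound on $a_v$. For the upper bound, an inactive child $u$ has $n_u\le2\tau_{j+2}$, and a node of depth $J$ has $a_v\le n\le\tau_J$. The other inequalities follow from $|\zeta_v|\le\tau_j/2$.

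The mean $\bar x_v$ of $\nu_v$ lies in $D_v$, and so

$$\|y_v-\bar x_v\|\le\frac{\|\zeta'_v-\zeta_v\bar x_v\|}{\hat a_v}\le\frac{2Q\lambda_j^2}{a_v}.$$

Summing over the active nodes of depth $j\ge H$ gives

$$\sum_va_v\|y_v-\bar x_v\|^2\le\frac{8Q^2b^j\lambda_j^4}{\tau_{j+1}}\le4^{-j},\qquad\sum_va_v\le\tau_{j+2}^2. \tag{12}$$

**Transforming the list.** Start from $P(x,0)$ and process the depths $j$ from $J$ down to $\max(H,1)$. By induction, when depth $j$ is reached, the multisets $\nu_v$ of its active nodes occur as disjoint groups in the current list. Average these groups, and then move the group of each $v$ from $\bar x_v$ to $y_v$. Declare $c_v$ of its entries *final*, and leave the other $r_v$ for the parent. This is possible by (11), and it maintains the induction.

By Claim 2 and (12), the total cost is at most

$$C\sum_{j\ge1}\big(h_j(j\log Q)^5+2^{-j}\big)\le C.$$

We arrive at a law $P(x^*,\Gamma_0)$, where $\Gamma_0$ sums $\int(x-\bar x_v)(x-\bar x_v)^Td\nu_v$ over the processed nodes. By (12), $\Gamma_0$ differs from the corresponding part of $\Gamma$ by at most $1$ in norm. Up to order, the final entries form an initial segment of the list $y$ in step 5.

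**The case $H=0$.** The remaining entries form the multiset $\nu_\varnothing$, whose size is $a_\varnothing\le2b\tau_2\le\tau_3$. Translate them by $y_\varnothing-\bar x_\varnothing$, at cost $C$ by (12). Replace $\Gamma_0$ by $\hat\Gamma$, at cost $C(1+\|\Lambda\|)^{1/2}$.

The resulting path is the path (2) for $(y,\hat\Gamma)$ plus $\beta_{\iota(k)}$, where $\beta$ is the bridge of the root's entries in their relative order. That relative order is uniform. It is independent of the unordered set of their times, of all other times, and of $G$. Hence $\beta$ has law $P(\nu_\varnothing,0)$ and is independent of $\iota$ and the rest of the path, taken jointly.

Coupling $\beta$ optimally with $Y$ now produces the output law, at cost at most $1+\mathcal B(a_\varnothing,M,\eta)$.

**The case $H\ge1$.** Put $N=\tau_{H+1}^2$, and consider an active node of depth less than $H$. Each active child $u$ has $|r_u|\le2\tau_H$, and each inactive child has $n_u\le2\tau_{H+1}$. If the node has depth $J$, at most $\tau_J$ trades stop there. There are at most $2b^{H-1}$ nodes of depth less than $H$. So the absolute values of all their coefficients in (4) sum to at most $4b^H\tau_{H+1}\le N$.

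It follows that at most $N$ entries of $x^*$ are not final, that $a_\varnothing\le N$, and that $\|\Gamma-\Gamma_0\|\le CN$. Move the non-final entries to the remaining entries of $y$, replace $\Gamma_0$ by $\hat\Gamma$, and add $Y_{\iota(k)}$. This produces the output law, at cost at most

$$CQ\sqrt N+C(N+\|\Lambda\|)^{1/2}+2NQ\le C\tau_{H+1}^3+C\|\Lambda\|^{1/2}.$$

Taking expectations over both cases and using (10) proves the claim. ∎

## H Proof of Claim 6

Let $E$ be the worst-case expected error. For $\theta\in\Theta=n\mathcal D$, use the block whose trades all equal $\theta/n$. Two such blocks are at $L^1$ distance $\|\theta-\theta'\|$. By Lemma 1, the estimate has densities $f_\theta(o)$ that are Lipschitz in $\theta$, with $\|\nabla_\theta f_\theta(o)\|\le\epsilon f_\theta(o)$ almost everywhere.

The divergence theorem for the field $\theta\mapsto(\theta-o)f_\theta(o)$ gives

$$d\int_\Theta f_\theta(o)\le\epsilon\int_\Theta\|\theta-o\|f_\theta(o)+\int_{\partial\Theta}\|\theta-o\|f_\theta(o),$$

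where the integrals are over $\theta$. Integrating over $o$ yields $d\,|\Theta|\le E\,(\epsilon|\Theta|+|\partial\Theta|)$. The claim follows from $|\partial\Theta|/|\Theta|=d/(nM)$. ∎

## I Proof of Claim 7

Rescale so that $\epsilon=1/4$, and put $k=\min\{n,\lfloor\sqrt{M/7}\rfloor\}$. Fix an $\epsilon$-private mechanism with worst-case error $E$. We use trades along the first coordinate only.

For $u\in\{0,\dots,k\}^k$, take the block with $\Delta_i=6ki+u_i$ for $i\le k$ and $\Delta_i=0$ otherwise. All trades have size at most $7k^2\le M$. Let $P_u$ be the law of the first coordinate $o=(o_1,\dots,o_n)$ of the published path.

**Recovering the order.** Let $t_1<\dots<t_k$ be the positions of the $k$ largest increments of $o$. Let $\sigma_o(l)$ be the rank, from smallest to largest, of the increment at $t_l$ among these. Break ties by position. Define

$$\ell(u,o)=\min\Big\{k,\ \max_{m\le k}\Big|o_{t_m}-\sum_{l\le m}\big(6k\sigma_o(l)+u_{\sigma_o(l)}\big)\Big|\Big\}.$$

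If the path error is less than $k$, every increment is within $2k$ of the true trade. Distinct trade sizes differ by at least $5k$, so the positions and the order of the nonzero trades are recovered correctly. In that case $\ell(u,o)$ is at most the path error. The same holds trivially when the path error is at least $k$. Hence

$$\int\ell(u,o)\,P_u(do)\le E\qquad\text{for every }u. \tag{13}$$

**A private counter.** For $\alpha\in\{0,1\}^k$ and a permutation $\sigma$, define $\alpha^\sigma$ by $\alpha^\sigma_{\sigma(l)}=\alpha_l$. On pairs $(w,o)$ with $w\in\{0,\dots,k-1\}^k$, define the measure

$$m_\alpha(w,do)=\sum_\sigma\mathbf 1\{\sigma_o=\sigma\}\,P_{w+\alpha^\sigma}(do).$$

If $\alpha$ and $\alpha'$ differ in one bit, then $m_\alpha\le e^{1/4}m_{\alpha'}$. Sampling from the normalization of $m_\alpha$ is therefore $(1/2,0)$-differentially private. From the sample, estimate $\sum_{l\le m}\alpha_l$ by

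$$o_{t_m}-\sum_{l\le m}\big(6k\sigma_o(l)+w_{\sigma_o(l)}\big),$$

clipped to $[0,k]$. The maximum error is at most $\ell(w+\alpha^{\sigma_o},o)$.

For each $\sigma$, the map $w\mapsto w+\alpha^\sigma$ is injective. Its image contains $\{1,\dots,k-1\}^k$ and lies in $\{0,\dots,k\}^k$. Thus $m_\alpha$ has mass at least $(k-1)^k$, and by (13) the integral of the error against $m_\alpha$ is at most $(k+1)^kE$.

The counter therefore has expected maximum error at most $\big(\frac{k+1}{k-1}\big)^kE\le9E$ on every input. Theorem 2 gives $E\ge c\log^2k$. Since $\log k\ge c\log\min\{n,\epsilon M\}$, undoing the rescaling proves the claim. ∎
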